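\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\clT}{\mathcal T}
\newcommand{\clO}{\mathcal O}
\newcommand{\clN}{\mathcal N}
\newcommand{\clK}{\mathcal K}
\newcommand{\BBP}{\mathbb P}
\newcommand{\BBE}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CTW}{\textsf{CTW}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{Context-Tree Weighting and the Price of an Unknown Tree:\\
A Square-Root Threshold at Logarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regret of context-tree weighting (CTW) with respect to a tree model $T$ is usually bounded in terms of the number of leaves of $T$. A code that knows the tree pays only its minimax regret $R_n(T)$, which can be far smaller. The price of not knowing the tree is determined here up to factors $n^{o(1)}$, for worst-case regret on strings of length $n$ over a fixed alphabet, when the maximal depth lies between $64\log_2n$ and $(\log n)^\gamma$ for some $\gamma<2$. The answer has a discontinuity at $R_n(T)=\sqrt n$. If $R_n(T)\le n^\alpha$ with $\alpha<1/2$, the regret of CTW is at most $n^{o(1)}R_n(T)$, however many leaves $T$ has. If $1/2<\alpha<1$, every code has regret at least $n^{(1+\alpha)/2-o(1)}$ on some tree with $R_n(T)\le n^\alpha$, and CTW attains this exponent. In this range of depths, the smallest factor within which a single code can match the minimax regret of every tree is therefore $n^{1/4+o(1)}$, and CTW achieves it.
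\end{abstract}

\section{Introduction}
\label{s:intro}

Suppose that a discrete time series $x_1^n$ is to be compressed or sequentially predicted. Rissanen's tree sources~\cite{rissanen83} describe its dependence structure by a context tree $T$, with one conditional distribution attached to each leaf. The tree is rarely known. The context-tree weighting (\CTW) algorithm~\cite{wst} deals with this by averaging over all trees of depth at most $D$ and over their parameters. In the Bayesian Context Trees framework~\cite{bct}, this average is the prior predictive likelihood $P_D^*$.

The standard justification of the method, given in general form by Kontoyiannis~\cite{kontoyiannis}, has two parts. The regret of $P_D^*$ with respect to a tree with $|T|$ leaves is $O(|T|\log n)$ at every sample size, and matching lower bounds hold when the tree is fixed and $n\to\infty$. The two parts do not meet when the tree is large. A tree of depth $O(\log n)$ may have more leaves than there are observations, and then the upper bound is void. Its minimax regret $R_n(T)$ may still be small, because a chain with that model may be unable to visit most of its own leaves with appreciable probability.

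This leaves open the basic question about adaptation: How does \CTW\ compare, at sample size $n$, with the best code that is told the tree? And could any other code do better?

This paper answers both questions for worst-case regret, up to factors $n^{o(1)}$, when $64\log_2n\le D\le(\log n)^\gamma$ for some $\gamma<2$. Consider all trees with $R_n(T)\le n^\alpha$. The least regret that one code can guarantee against all of them is
\[
n^{\alpha+o(1)}\quad\text{if }0<\alpha<\tfrac12,
\qquad\qquad
n^{(1+\alpha)/2+o(1)}\quad\text{if }\tfrac12<\alpha<1 .
\]
So knowledge of the tree is worth almost nothing below $\sqrt n$, while just above $\sqrt n$ the regret of every universal code jumps to $n^{3/4}$. The unmodified \CTW\ mixture attains the optimal exponent on both sides.

Section~\ref{s:prelim} fixes notation. The results are stated and related to earlier work in Section~\ref{s:main}, and they are proved in Section~\ref{s:proofs}.

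\section{Preliminaries: Tree Models and Regret}
\label{s:prelim}

\subsection{Variable-memory models}

Let $A=\{0,1,\ldots,m-1\}$ with $m\ge2$. Words are written in time order, oldest symbol first, and a \emph{factor} of a word is a contiguous subword. Logarithms are natural unless a base is shown.

A \emph{model} $T\in\clT(D)$ is specified by its set $I=I(T)$ of \emph{internal nodes}, which is any set of words of length less than $D$ that is closed under taking suffixes. Its \emph{leaves} are the words outside $I$ all of whose proper suffixes lie in $I$. There are $|T|=(m-1)|I|+1$ of them. A \emph{node} is a leaf or an internal node, and the \emph{parent} of a node is obtained by deleting its first symbol.

Every word outside $I$ has exactly one leaf as a suffix. In particular this holds for every \emph{past} $y\in A^D$; longer pasts are identified with their last $D$ symbols. A parameter vector $\theta$ assigns a distribution $\theta_s$ on $A$ to each leaf $s$. Given an initial context $x_{-D+1}^0$, the likelihood of $x=x_1^n$ is
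\[
P(x|\theta,T)=\prod_{t=1}^n\theta_{s_t}(x_t),
\]
where $s_t$ is the leaf of the past $x_{t-D}^{t-1}$. We say that $s_t$ is \emph{used} at time $t$. The initial context is arbitrary, known to all codes, and omitted from the notation.

\subsection{The prior predictive likelihood}

Fix $\beta\in(0,1)$. The prior of~\cite{bct} gives $T$ the mass $\pi_D(T)=(1-\beta)^{|I(T)|}\beta^{|T|-L_D(T)}$, where $L_D(T)$ counts the leaves of length $D$. Given $T$, the $\theta_s$ are independent with law Dir$(1/2,\ldots,1/2)$. The mixture computed by \CTW\ is
\[
P_D^*(x)=\sum_{T\in\clT(D)}\pi_D(T)\int P(x|\theta,T)\,\pi(\theta|T)\,d\theta .
\]
We use only one property of it, which follows from~\cite[Corollary~3.9]{kontoyiannis}. There is a constant $C=C(m,\beta)$ such that, for all $n\ge2$, all $x\in A^n$, all $S\in\clT(D)$ and all parameter vectors $\vartheta$ for $S$,
\begin{equation}
\log P_D^*(x)\ge\log P(x|\vartheta,S)-C|S|\log n .
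\label{eq:ctw}
\end{equation}

\subsection{Regret and stochastic complexity}

Write $\hat P_T(x)=\max_\theta P(x|\theta,T)$. A \emph{code} is a probability distribution $Q$ on $A^n$, and its \emph{regret} with respect to $T$ is
\[
\rho_n(Q,T)=\max_{x\in A^n}\log\frac{\hat P_T(x)}{Q(x)} .
\]
By Shtarkov's theorem~\cite{shtarkov}, the minimax regret, or \emph{stochastic complexity}, of $T$ is
\begin{equation}
R_n(T):=\min_Q\rho_n(Q,T)=\log\sum_{x\in A^n}\hat P_T(x).
\label{eq:shtarkov}
\end{equation}
Since $\hat P_T(x)\le\sum_{a\in A}\hat P_T(xa)$, it is nondecreasing in $n$. Also $R_1(T)=\log m$.

\section{Main Results: Upper Bounds and a Converse}
\label{s:main}

Throughout, $m$, $\beta$ and $\gamma\in(1,2)$ are fixed. Each $o(1)$ term tends to zero as $n\to\infty$, and it depends only on $n$, on these constants, and on $\alpha$ where it appears. In particular, all bounds are uniform in the depth, the model and the initial context.

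\subsection{The regret of the prior predictive likelihood}

The first result bounds the regret of \CTW\ by the geometric mean of the sample size and the stochastic complexity. The number of leaves plays no role.

\begin{theorem}
\label{thm:sqrt}
If $D\le(\log n)^\gamma$, then every $T\in\clT(D)$ satisfies
\[
\rho_n(P_D^*,T)\le n^{o(1)}\sqrt{n\,R_n(T)} .
\]
\end{theorem}

Below the square root of the sample size much more is true, and \CTW\ is nearly as good as the optimal code for $T$.

\begin{theorem}
\label{thm:below}
Fix $\alpha\in(0,1/2)$. If $D\le(\log n)^\gamma$, then every $T\in\clT(D)$ with $R_n(T)\le n^\alpha$ satisfies
\[
\rho_n(P_D^*,T)\le n^{o(1)}R_n(T).
\]
\end{theorem}

Both proofs associate with $(T,\theta)$ a small model $S$ whose likelihood nearly dominates that of $(T,\theta)$ on \emph{every} string, and then apply~\eqref{eq:ctw} to $S$. In general $S$ is not a subtree of $T$. A string on which the many leaves of $T$ help a great deal must contain patterns that $T$ itself predicts badly, and $S$ recovers its loss by predicting those patterns.

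\subsection{A converse for all codes}

Above $\sqrt n$, the bound of Theorem~\ref{thm:sqrt} cannot be improved by any code. This includes codes that are neither Bayesian nor sequential, and codes designed for the given value of $\alpha$.

\begin{theorem}
\label{thm:converse}
Fix $\alpha\in(1/2,1)$. There is a constant $c_0=c_0(m,\alpha)>0$ such that, for all large $n$, every $D\ge64\log_2n$ and every code $Q$ on $A^n$, some $T\in\clT(D)$ satisfies
\[
R_n(T)\le n^\alpha
\qquad\text{and}\qquad
\rho_n(Q,T)\ge c_0\,\frac{n^{(1+\alpha)/2}}{(\log n)^2}.
\]
\end{theorem}

The tree in the proof memorises a random string. The string also contains fixed ``passwords'' that the tree cannot predict, and their cost cancels all but a fraction $\epsilon$ of the gain from memorisation. Up to logarithmic factors, a code that does not know the tree loses $\epsilon n$, while the sum in~\eqref{eq:shtarkov} has logarithm only $\epsilon^2n$.

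\subsection{The price of an unknown tree}

Together, the three theorems identify the cost of adaptation and show that \CTW\ attains it.

\begin{corollary}
\label{cor:price}
Suppose that $64\log_2n\le D\le(\log n)^\gamma$.
\begin{itemize}
\item[$(i)$] Let $\clT_\alpha=\{T\in\clT(D):R_n(T)\le n^\alpha\}$. Then
\[
\min_Q\max_{T\in\clT_\alpha}\rho_n(Q,T)=
\begin{cases}
n^{\alpha+o(1)},&0<\alpha<1/2,\\
n^{(1+\alpha)/2+o(1)},&1/2<\alpha<1 .
\end{cases}
\]
\item[$(ii)$] The best factor that can be guaranteed for all models at once is
\[
\min_Q\max_{T\in\clT(D)}\frac{\rho_n(Q,T)}{R_n(T)}=n^{1/4+o(1)} .
\]
\end{itemize}
Both statements remain true if the minimum over $Q$ is replaced by the choice $Q=P_D^*$.
\end{corollary}

The value in~$(i)$ at $\alpha=1/2$ is not determined here. The converse applies at all larger depths, but the upper bounds are proved only for $D\le(\log n)^\gamma$.

\subsection{History and bibliographical remarks}

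Codes that are optimal for a whole family of models at once go back to Ryabko's twice-universal codes~\cite{ryabko}; see also~\cite{wmf,fm}. Their guarantees, like those for \CTW\ in~\cite{wst,kontoyiannis}, contain an additive term that depends on the model. For trees this term is proportional to $|T|$, and it is negligible only when $n$ is large compared with the model. The closest earlier statement to Corollary~\ref{cor:price} is the Shtarkov-type bound of~\cite[Theorem~3.10]{kontoyiannis}, in which $D$ is fixed.

Precise asymptotics of the minimax regret of a fixed model appear in~\cite{rissanen96,js,tb}. Finite-sample bounds for first-order chains on large alphabets are given in~\cite{tjw}. Csisz\'ar and Shields~\cite{cs} found the minimax rates for renewal and Markov renewal processes, and Garivier~\cite{garivier} showed that \CTW\ comes within a logarithmic factor of them. Those results compare \CTW\ with the optimal code for particular infinite trees. To the best of our knowledge, Theorems~\ref{thm:sqrt}--\ref{thm:converse} are new.

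Several devices in the proofs are borrowed. Closing a tree under factors is the finite-state closure of Mart\'in, Seroussi and Weinberger~\cite{msw}. Normalising nonnegative weights by a Perron eigenvector is classical~\cite{parry}. Treating leaves optimistically until they prove important resembles the R-max algorithm~\cite{rmax}. The potential in Lemma~\ref{lem:round} is the mass of a loop measure~\cite[Chapter~9]{ll}, and Lemma~\ref{lem:restart} uses Bayesian mixtures of predictors that are active only at some times, in the spirit of~\cite{fssw}.

\section{Proofs}
\label{s:proofs}

We take $n$ large throughout. For Theorems~\ref{thm:sqrt} and~\ref{thm:below}, fix $T$ and write
\[
R=R_n(T),\qquad \ell=\lceil(\log n)^{\gamma/2}\rceil,\qquad B=D\log(mn).
\]
Since $m^\ell=n^{o(1)}$, both theorems follow from~\eqref{eq:ctw} if $D<\ell$ or $|T|=1$, so we exclude these cases. Replacing $\theta_s(a)$ by $(1-1/n)\theta_s(a)+1/(mn)$ reduces a likelihood by a factor of at most $4$. It therefore suffices to bound $\log[P(x|\theta,T)/P_D^*(x)]$ for an arbitrary fixed $\theta$ with all entries at least $1/(mn)$.

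The letter $F$ will always denote a set of words of length less than $D$ that is closed under taking factors and contains all words of length less than $\ell$. Let $S_F$ be the model with internal nodes $F$. The \emph{state} of a past $y$ is its leaf in $S_F$. Since $F$ is closed under factors, the state of $ya$ is determined by $a$ and the state of $y$.

A leaf of $T$ is \emph{settled} if it is a node of $S_F$, and \emph{open} otherwise. An open leaf has length greater than $\ell$, and it determines the state of any past that ends with it. An open leaf can be settled by adding to $F$ the factors of its parent, of which there are at most $D^2$. For a past $y$ with leaf $s$ in $T$, define
\[
W_F(a|y)=\begin{cases}\theta_s(a),&\text{if $s$ is settled,}\\ 1,&\text{if $s$ is open.}\end{cases}
\]
This depends on $y$ only through its state. It is at least $\theta_s(a)$, and it does not increase when $F$ grows. We extend it multiplicatively to weights $W_F(u|y)$ of words $u$. We also view $W_F$ as a matrix indexed by $A^D$, with spectral radius $r(F)\in[1,m]$. The corresponding matrix indexed by states is $\bar W_F$.

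\begin{lemma}
\label{lem:envelope}
For all $x\in A^n$,
\[
\log\frac{P(x|\theta,T)}{P_D^*(x)}\le n\log r(F)+C|S_F|\log n+B .
\]
\end{lemma}

\begin{proof}
Let $h$ be the right Perron eigenvector of the irreducible matrix $\bar W_F$. As a function of pasts, it is a positive eigenvector of $W_F$, so its eigenvalue is $r=r(F)$. Hence
\begin{equation}
\vartheta(a|y)=\frac{W_F(a|y)\,h(ya)}{r\,h(y)}
\label{eq:doob}
\end{equation}
defines a parameter vector for $S_F$. We have $r^Dh(y)=\sum_{u\in A^D}W_F(u|y)h(u)$ with $e^{-B}\le W_F(u|y)\le1$, so any two values of $h$ differ by a factor of at most $e^B$. Thus $P(x|\theta,T)\le r^ne^BP(x|\vartheta,S_F)$, and~\eqref{eq:ctw} applies.
\end{proof}

It remains to find a small $F$ with $r(F)$ close to one. For a nonempty word $c$, let $W_F^\circ(c)$ be its weight after the periodic past $\cdots ccc$. Then $\tr W_F^t=\tr\bar W_F^t=\sum_{|c|=t}W_F^\circ(c)$. Only the first $D$ factors of a weight depend on the past, and some row sum of $W_F^t$ is at least $r(F)^t$. Therefore
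\begin{equation}
\tr W_F^t\ge e^{-B}r(F)^t .
\label{eq:trlow}
\end{equation}
We also need upper bounds on these traces.

\begin{lemma}
\label{lem:trace}
For all $t\ge1$:
\begin{itemize}
\item[$(i)$] $\tr W_F^t\le\max\{m^{2\ell},\,|S_F|\,r(F)^{-\ell}\}\,r(F)^t$.
\item[$(ii)$] If $F\supseteq F_1$, then $\tr W_F^t\le|S_{F_1}|\,r(F_1)^{2D}\,r(F)^t$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $r=r(F)$ and $r_1=r(F_1)$. We use Schur's inequality~\cite{hj}: the squared moduli of the eigenvalues of a matrix sum to at most the sum of the squared moduli of its entries.

For~$(i)$, the case $t<2\ell$ follows from $\tr W_F^t\le m^t$. A state determines the last $\ell$ symbols, so the entries of $\bar W_F^\ell$ are at most one. After a diagonal similarity, the eigenvalues $\lambda_i$ of $\bar W_F$ satisfy
\[
\sum_i|\lambda_i|^{2\ell}\le\sum_{v,v'}\bar W_F^\ell(v,v')^2\,\frac{h(v')}{h(v)}
\le\sum_{v,v'}\bar W_F^\ell(v,v')\,\frac{h(v')}{h(v)}=|S_F|\,r^\ell .
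\]
For $t\ge2\ell$, the trace is at most $r^{t-2\ell}$ times this sum.

For~$(ii)$, the case $t<2D$ follows from $\tr W_F^t\le\tr\bar W_{F_1}^t\le|S_{F_1}|r_1^t$. Let $\Pi$ be the $D$-step transition matrix on $A^D$ of the chain~\eqref{eq:doob} for $F_1$, and let $\nu$ be its stationary law. A diagonal similarity turns $W_{F_1}^D$ into the matrix with entries $r_1^D\sqrt{\nu(y)/\nu(y')}\,\Pi(y,y')$, and it turns $W_F^D$ into a matrix that is entrywise no larger. So the eigenvalues of $W_F$ satisfy
\[
\sum_i|\lambda_i|^{2D}\le r_1^{2D}\sum_{y,y'}\frac{\nu(y)\Pi(y,y')}{\nu(y')}\,\Pi(y,y')
\le r_1^{2D}\sum_{y'}\max_y\Pi(y,y')\le r_1^{2D}|S_{F_1}| ,
\]
because $\Pi$ has at most $|S_{F_1}|$ distinct rows. For $t\ge2D$, the trace is at most $r^t$ times this sum.
\end{proof}

Put $k=\lceil R\rceil$ and $\epsilon_*=\sqrt{k/n}$. The next lemma is the main step towards Theorem~\ref{thm:sqrt}.

\begin{lemma}
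\label{lem:round}
Suppose that $\epsilon_*\le1/(400B^2)$, $\epsilon_*/2\le\epsilon\le\log m$, $k\le N\le n^2$ and $r(F)\le e^{2\epsilon}$. Then there is $F'\supseteq F$ with $|F'|\le|F|+NB^8/\epsilon$ such that either $r(F')\le e^\epsilon$, or $\tr W_{F'}^t>Nr(F')^t$ for some $t\ge1$.
\end{lemma}

\begin{proof}
Let $\tau=\lceil100B^2/\epsilon\rceil$ and $M=2e^2N(1+\log\tau)$. Then $k\tau\le n$ and $\log(M\tau)\le B$. Define
\[
\Lambda_F(\zeta)=\sum_{t=1}^\tau\frac{e^{-\zeta t}}{t}\tr W_F^t
=\sum_{1\le|c|\le\tau}\frac{e^{-\zeta|c|}W_F^\circ(c)}{|c|},
\]
and let $\zeta=\zeta(F)$ be the solution of $\Lambda_F(\zeta)=M$. We settle leaves one at a time, for as long as the current set $F$ satisfies neither alternative in the statement.

For such an $F$, we have $\Lambda_F(\log r(F))<M$, so $\zeta\le\log r(F)$. The term $t=\tau$ and~\eqref{eq:trlow} give $\log r(F)-\zeta\le2B/\tau$. Hence $\epsilon/2\le\zeta\le2\epsilon$, and the terms with $t\le\tau/B$ contribute at most $M/2$. Under the probability distribution
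\[
\BBP(c)=\frac{e^{-\zeta|c|}W_F^\circ(c)}{M|c|},\qquad1\le|c|\le\tau,
\]
we therefore have
\begin{equation}
\zeta\,\BBE|c|\ge\frac\epsilon2\cdot\frac\tau{2B}\ge25B .
\label{eq:long}
\end{equation}

Read each word $c$ cyclically, so that every position uses a leaf of $T$. For an open leaf $s$, fix a symbol $a_s$ that maximises $\theta_s$. A use of $s$ is \emph{exceptional} if the symbol at that position is not $a_s$. Let $U(s)$ be the sum of $e^{-\zeta|c|}W_F^\circ(c)$ over words of length at most $\tau$ whose first position uses $s$. Define $U'(s)$ in the same way for exceptional uses. By rotation invariance, the expected numbers of uses and of exceptional uses of $s$ are $U(s)/M$ and $U'(s)/M$. In particular, $\sum_sU(s)\le M\tau$.

Words can be cut at repeated uses of an open leaf. Suppose that $c=c'c''$ and that the first positions of $c'$ and $c''$ both use $s$. Then $sc'$ and $sc''$ end with $s$, and hence so do the periodic pasts of $c'$ and $c''$. Since $s$ determines the state,
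\begin{equation}
W_F^\circ(c)=W_F^\circ(c')\,W_F^\circ(c''),
\label{eq:cut}
\end{equation}
and the positions that use $s$ are unchanged by the cut.

We claim that $U'(s)\ge1/\tau$ for some open $s$. Suppose not, and draw $c_1,\ldots,c_k$ independently from $\BBP$. Let $Z$ count the exceptional uses of leaves that are also used at some other position of these words. Pairs of positions in different words are handled by independence, and pairs in the same word by~\eqref{eq:cut}. This gives
\[
\BBE Z\le\Big(\frac{k^2}{M^2}+\frac kM\Big)\sum_sU'(s)U(s)\le2k .
\]

Now choose parameters for the concatenation $c_1\cdots c_k$. Keep $\theta$ at the settled leaves. At an open leaf $s$, put mass $1-1/n$ on the observed symbol if $s$ is used exactly once, and on $a_s$ otherwise, and spread the remaining mass uniformly over $A$. All but the first $D$ positions of each $c_i$ use the same leaf in the concatenation as in the cyclic reading. Hence
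\[
\hat P_T(c_1\cdots c_k)\ge\tfrac14e^{-kB}(mn)^{-Z}\prod_iW_F^\circ(c_i).
\]
Sum over all $k$-tuples. Each of the $\tau^k$ vectors of lengths contributes at most $e^R$ to the left side, since $k\tau\le n$. On the right, $W_F^\circ(c)\ge\BBP(c)e^{\zeta|c|}$. By Jensen's inequality and~\eqref{eq:long},
\[
R+k\log\tau\ge-\log4-kB-2k\log(mn)+25kB .
\]
This contradicts $R\le k$, and proves the claim.

Take $s$ as in the claim. Let $u$ be the part of $U'(s)$ that comes from words with exactly one exceptional use of $s$. Cutting at all exceptional uses gives $U'(s)\le u+u^2+\cdots$, so $u\ge1/(2\tau)$. These words and their rotations contribute $u$ to $\Lambda_F(\zeta)$. Settling $s$ at least halves their weights, since $\theta_s(a)\le1/2$ for $a\ne a_s$. So it lowers $\Lambda_F(\zeta)$ by at least $1/(4\tau)$.

For every $F$ and $\delta>0$ we have $\Lambda_F(\zeta-\delta)\le e^{\delta\tau}\Lambda_F(\zeta)$. Settling $s$ therefore lowers $\zeta(F)$ by at least $1/(4M\tau^2)$. The procedure must stop within $1+6\epsilon M\tau^2=O(NB^5/\epsilon)$ steps, each of which adds at most $D^2$ words.
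\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
If $\epsilon_*>1/(400B^2)$, the result follows from $\rho_n(P_D^*,T)\le n\log m+C\log n$, which is~\eqref{eq:ctw} for the one-leaf model. Otherwise, start from the set of all words of length less than $\ell$. Apply Lemma~\ref{lem:round} with $\epsilon=\frac12\log m,\frac14\log m,\ldots$, for as long as $\epsilon\ge\epsilon_*/2$. We choose $N$ so that the first alternative always holds.

Let $\epsilon_1=(\log\log n)^2/\ell$. While $\epsilon\ge\epsilon_1$, take $N=km^{2\ell}$. The sets produced satisfy $|S_{F'}|\le NB^{10}$. If $r(F')>e^\epsilon$, then $r(F')^{-\ell}\le e^{-(\log\log n)^2}\le B^{-10}$, so Lemma~\ref{lem:trace}$(i)$ excludes the second alternative.

Let $F_1$ be the set reached in this way. If further rounds remain, then $r(F_1)^{2D}\le e^{4\epsilon_1D}=n^{o(1)}$, because $\gamma<2$. In these rounds take $N=\max\{k,|S_{F_1}|r(F_1)^{2D}\}=kn^{o(1)}$. Now Lemma~\ref{lem:trace}$(ii)$ excludes the second alternative.

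The final set has $\log r(F)\le\epsilon_*$ and $|S_F|\le n^{o(1)}k/\epsilon_*$. Since $n\epsilon_*=k/\epsilon_*=\sqrt{nk}$, Lemma~\ref{lem:envelope} completes the proof.
\end{proof}

For Theorem~\ref{thm:below}, we need a way of restarting a chain without leaving the model $T$. A \emph{start-up law} is a law $\mu$ on one-sided sequences such that $\mu(a|u)=\theta_s(a)$ whenever the word $u$ ends with a leaf $s$. No condition is imposed when $u\in I$. Mixtures of start-up laws are start-up laws, and so is the law of the chain $(T,\theta)$ after any fixed past.

Let $D\le L=O(D)$. A \emph{separator} is a word $z=110b_10b_20\cdots b_j0$ with $b_i\in\{0,1\}$ and $j=\lceil\log_24L\rceil$. Two occurrences of $z$ cannot overlap. There are at least $4L$ separators, and a word of length at most $L$ contains at most $L$ of them. So, under any distribution on such words, some separator occurs with probability at most $1/4$.

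\begin{lemma}
\label{lem:restart}
Let $\mu$ be a start-up law, $z$ a separator and $\clO$ a set of leaves. There is a parameter vector $\theta'$ for $T$, with entries at least $1/(mL)$, that has the following property. Suppose that a past ending with $z$ is followed by a word $u$ of length at most $L$ that does not contain $z$. If $s_t$ is the leaf used for $u_t$, then
\[
\prod_{t:\,s_t\notin\clO}\theta'_{s_t}(u_t)\ge n^{-o(1)}\prod_{t:\,s_t\notin\clO}\mu(u_t|u_1^{t-1}).
\]
\end{lemma}

\begin{proof}
For a leaf $s$ and $0\le i\le L$, let $\mu^i_s=\mu(\cdot|v)$, where $v$ is $s$ with its first $i$ symbols deleted. If $i>|s|$, let $\mu_s^i$ be uniform. For any word $y$, let $E_i(y)$ be the product of $\mu^i_s(a)$ over all prefixes $sa$ of $y$ in which $s$ is a leaf outside $\clO$. Put
\[
E(y)=\Big(1-\frac1L\Big)E_0(y)+\frac1{L^2}\sum_{i=1}^LE_i(y)\in(0,1].
\]
For a leaf $s\notin\clO$ that contains $z$, set $\tilde\theta_s=\mu(\cdot|v)$, where $v$ is the part of $s$ after its last occurrence of $z$. For any other leaf $s\notin\clO$, set $\tilde\theta_s(a)=E(sa)/E(s)$, which sums to one over $a$. Choose $\tilde\theta$ arbitrarily on $\clO$, and let $\theta'=(1-1/L)\tilde\theta+1/(mL)$.

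Group the times $t$ with $s_t\notin\clO$ according to the position at which $s_t$ begins. If it begins at or before the first symbol of the given copy of $z$, then $\tilde\theta_{s_t}=\mu(\cdot|u_1^{t-1})$. For a later position, let $y$ be the word from there to the end of $u$, and let $i$ be the number of its symbols that lie in $z$. This word does not contain $z$, so the product of the $\tilde\theta_{s_t}(u_t)$ over the group telescopes to $E(y)/E(y_1^i)\ge E(y)$. Moreover, $E_i(y)$ is at least $m^{-i}$ times the product of the $\mu(u_t|u_1^{t-1})$ over the group.

At most $L$ groups have $i=0$, and at most $|z|$ have $i>0$. The ratio of the two products in the statement is thus at least
\[
(1-1/L)^{2L}\big(L^{-2}m^{-|z|}\big)^{|z|}=e^{-O((\log L)^2)}=n^{-o(1)}.\qedhere
\]
\end{proof}

For an internal node $v$, let $w(v)$ be the largest probability that a start-up law can give to $v$. Explicitly, $w(v)$ is the product of $\theta_s(v_t)$ over those $t$ for which $v_1^{t-1}$ ends with a leaf $s$. Passing from $v$ to its parent does not decrease $w$.

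\begin{lemma}
\label{lem:few}
There is a positive integer $K\le n^{o(1)}R$ such that fewer than $K$ internal nodes satisfy $w(v)\ge K/n$.
\end{lemma}

\begin{proof}
Suppose that $K$ nodes satisfy this inequality. We show that $R\ge n^{-o(1)}K$, with the $o(1)$ term independent of $K$.

Take $L=D$. Among these nodes there is a set $\clN$ of at least $K/(2D)$ that have the same length and avoid the same separator $z$. The uniform mixture $\mu$ of their optimal start-up laws has $\mu(v)\ge1/n$ for each $v\in\clN$. Apply Lemma~\ref{lem:restart} with $\clO$ empty. Under $\theta'$, after any past, the word $zv$ has probability at least $(mD)^{-|z|}n^{-1-o(1)}=n^{-1-o(1)}$.

Given $x\in A^n$, let $Z(x)$ be the number of $v\in\clN$ that are a suffix of the past at some time $t\in\{1,\ldots,n\}$. For each such $v$, let $a$ be the symbol $x_t$ at the first such time. Give every leaf $s$ ending with $v$ the parameter $(1-1/D)\theta'_s+\delta_a/D$, where $\delta_a$ is the point mass at $a$. Keep $\theta'$ elsewhere.

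The factor of the resulting likelihood at time $t$ depends only on the symbols up to $x_t$. Its sum over $x_t$ is $1+(m-1)/D$ at the first times above, and one at all other times. Normalising these factors gives a law $\BBP$ with
\[
\hat P_T(x)\ge\BBP(x)(1+1/D)^{Z(x)} .
\]
Each conditional probability under $\BBP$ is at least $e^{-2m/D}$ times its value under $\theta'$. Considering $\lfloor n/(2D)\rfloor$ consecutive intervals of length $2D$, we see that each $v\in\clN$ is counted in $Z$ with probability at least $n^{-o(1)}$. By~\eqref{eq:shtarkov} and Jensen's inequality, $R\ge(\BBE Z)\log(1+1/D)\ge n^{-o(1)}K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Let $\kappa=1/2-\alpha$, and take $K$ from Lemma~\ref{lem:few}.

\step{Step 1. Long stretches of open leaves are negligible.}
The set $I_0=\{v\in I:w(v)\ge K/n\}$ contains the empty word and is closed under suffixes. Let $\partial$ be the set of nodes in $I\setminus I_0$ whose parents lie in $I_0$. Then $|\partial|\le mK$, and
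\begin{equation}
\delta:=m\sum_{v\in\partial}w(v)\le\frac{m^2K^2}n\le n^{-\kappa}.
\label{eq:threshold}
\end{equation}
This is where the threshold $\sqrt n$ enters.

Let $F_0$ consist of the words of length less than $\ell$ and the factors of the words in $I_0\cup\partial$. Then $|F_0|\le n^{o(1)}R$. For any $F\supseteq F_0$, every open leaf has a suffix in $\partial$. Also $W_F(v|y)\le w(v)$ for all $v\in\partial$ and all pasts $y$, because the leaves contained in $v$ are settled.

Let $\Pi$ be the $D$-step transition matrix of $(T,\theta)$ on $A^D$. For $y,u\in A^D$, let $G(y,u)=W_F(u|y)$ if $u$ uses an open leaf when it follows $y$, and $G(y,u)=0$ otherwise. Then $W_F^D\le\Pi+G$ entrywise. Write $a_j=\|\Pi G^j\|$, where the norm is the largest row sum. Expanding $\Pi(\Pi+G)^N$ into products of blocks $\Pi G^j$ shows that its norm is at most $(1+\sum_{j\ge1}a_j)^{N+1}$. Since $\Pi$ has positive entries, letting $N\to\infty$ gives
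\begin{equation}
r(F)^D\le1+\sum_{j\ge1}a_j .
\label{eq:cluster}
\end{equation}

A row sum of $\Pi G^j$ is a sum over words $u$ made of $j+1$ blocks of length $D$, in which every block after the first uses an open leaf. Take the last time $t>D$ at which an open leaf is used. Underline $u_t$, together with the word of $\partial$ that precedes it. Repeat to the left of the underlined word, until no such time remains.

The underlined words are disjoint, and each meets at most two blocks, so there are at least $j/2$ of them. Fix their starting positions and sum over $u$. Each underlined word contributes a factor of at most $\delta$, and all other symbols carry probabilities given by $\theta$. Hence
\[
a_j\le\sum_{i\ge j/2}\binom{(j+1)D}i\delta^i\le\sum_{i\ge j/2}(4eD\delta)^i\le2n^{-\kappa j/4}.
\]
With $J=\lceil8/\kappa\rceil$, the terms $j>J$ contribute at most $1/n$ to~\eqref{eq:cluster}.

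Set $L=(J+1)D$. For $u\in A^L$, let $\tilde W(u)=W_F(u_{D+1}^L|u_1^D)$, and let $\nu(u)$ be the number of times in $(D,L]$ at which $u$ uses an open leaf. Define
\[
p(y)=\sum_{u\in A^L}\Pi(y,u_1^D)\,\tilde W(u)\,\nu(u),\qquad y\in A^D .
\]
The row sums of $W_F$ are at least one, so $a_j\le\max_yp(y)$ for $1\le j\le J$. Thus
\begin{equation}
n\log r(F)\le Jn\max_yp(y)+1 .
\label{eq:short}
\end{equation}

\step{Step 2. Finding a leaf to settle.}
Fix $\varepsilon\in(0,1/2)$, and in this proof let $k=\lceil Rn^\varepsilon\rceil$. Suppose that $Y=\{y:p(y)>k/n\}$ is nonempty. For $y\in Y$, let $\psi_y$ be the law on $A^L$ proportional to the terms of $p(y)$, and let $\psi$ be the average of these laws. We claim that some open leaf is used in $(D,L]$ with $\psi$-probability at least
\[
\eta=1/(64L^2k).
\]

Suppose not. Let $\mu$ be the average over $y\in Y$ of the law of $(T,\theta)$ after the past $y$. This is a start-up law, and
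\begin{equation}
\mu(u_1^D)\,\tilde W(u)\ge\frac k{nL}\,\psi(u).
\label{eq:dom}
\end{equation}
Choose a separator $z$ that occurs in $u$ with $\psi$-probability at most $1/4$. Call a leaf \emph{reserved} if it contains $z$, or if it is a factor of $zu$ with $\psi$-probability at least $1/(8Lk)$. At most $2L$ leaves are factors of any one word $zu$, so at most $16L^2k$ leaves are reserved for the second reason. Let $\clO$ be the set of open leaves that are not reserved, and take $\theta'$ from Lemma~\ref{lem:restart}.

Divide time into $\lfloor n/(L+|z|)\rfloor$ slots of length $L+|z|$. We choose parameters for a string slot by slot. Reserved leaves always have their parameters from $\theta'$. Any other leaf receives its parameter in the first slot that uses it, and keeps it afterwards. Such a slot is called \emph{new}. The parameters assigned in a new slot are chosen to maximise the probability of its content $\sigma$, subject to all entries being at least $1/(2mL)$. For every slot, let $\Omega(\sigma)$ be the resulting probability of its content. The product of the $\Omega$'s over all slots is at most the value of $\hat P_T$ on the string.

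Condition on the earlier slots. Let $\omega_0$ be the probability that the next slot is new, when all unassigned leaves take their parameters from $\theta'$. The contents that are not new have total weight $1-\omega_0$ under $\Omega$. Let $\omega_1$ be the total weight of the new contents. Then
\begin{equation}
\omega_1\ge\tfrac32\,\omega_0 .
\label{eq:boost}
\end{equation}
Indeed, if the first use of an unassigned leaf $s$ in the slot produces the symbol $a$, we may assign $(\theta'_s+\delta_a)/2$ to $s$, and $\theta'$ to the other unassigned leaves. The weights of the possible symbols $a$ then sum to $(1+m)/2$, and for each $a$ the weights of the continuations sum to one.

Next we show that, if fewer than $k$ earlier slots were new, then
\begin{equation}
\omega_1\ge kn^{-1-o(1)} .
\label{eq:gain}
\end{equation}
Discard $u$ if it contains $z$, or if an unreserved leaf used earlier is a factor of $zu$, or if in $(D,L]$ it uses an open leaf that is reserved for the second reason. These events have $\psi$-probabilities at most $1/4$, $2Lk/(8Lk)$ and $16L^2k\eta$, respectively. So the remaining words have mass at least $1/4$.

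For a remaining $u$ with $\psi(u)>0$, the content $zu$ is new. Every leaf used during $u$ either contains $z$ or is a factor of $zu$, so it is either reserved or unassigned. Give $\theta'$ to the unassigned leaves outside $\clO$. All open leaves used in $(D,L]$ lie in $\clO$. By Lemma~\ref{lem:restart}, the symbols of $u$ whose leaves lie outside $\clO$ therefore contribute at least $n^{-o(1)}\mu(u_1^D)\tilde W(u)$. The symbols of $z$ contribute at least $(2mL)^{-|z|}=n^{-o(1)}$.

For the leaves in $\clO$, form a cyclic word from $u$ and the $\ell$ symbols before it. Its empirical process is stationary, and each block of that process has entropy at most $\log(2L)$. So its conditional entropy of order $\ell$ is at most $\log(2L)/\ell$. Open leaves are longer than $\ell$, and we may give them the corresponding empirical kernel of order $\ell$, mixed with the uniform law in proportion $1/L$. The remaining symbols of $u$ then contribute at least $\frac14\exp\{-2L\log(2L)/\ell\}$, which is $n^{-o(1)}$ because $\gamma<2$. Summing over $u$ and using~\eqref{eq:dom} proves~\eqref{eq:gain}.

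Now multiply the weight of each new content by $3/4$, and normalise. By~\eqref{eq:boost}, the normalising constant is $Z=1-\omega_0+\frac34\omega_1\ge1+\omega_1/12$. Under the resulting law on strings,
\[
e^R\ge\BBE\Big[(4/3)^{\#\{\text{new slots}\}}\prod_{\text{slots}}Z\Big].
\]
On every string, either at least $k$ slots are new, or~\eqref{eq:gain} holds in every slot. Hence $R\ge kn^{-o(1)}$. This contradicts $k\ge Rn^\varepsilon$, and the claim follows.

\step{Step 3. Iteration.}
Start from $F_0$, and settle the leaf given by Step~2 for as long as $Y$ is nonempty. No $p(y)$ ever increases. If the leaf is used with $\psi_y$-probability $\eta_y$, then $p(y)$ is multiplied by at most $1-\eta_y/L$, because $\nu(u)\le L$ drops by at least one on that event. The potential
\[
\Psi=\sum_{y\in Y}\Big(1+\log\frac{np(y)}k\Big)
\]
therefore falls by at least $|Y|\eta/L$. We have $|Y|\le\Psi\le H|Y|$ with $H=1+\log(nLm^L)$, so each step multiplies $\Psi$ by at most $1-\eta/(LH)$. Initially $\Psi\le Hm^D$. After $kn^{o(1)}$ steps, $\Psi<1$ and $Y$ is empty.

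At that point $|S_F|\le kn^{o(1)}$, and~\eqref{eq:short} gives $n\log r(F)\le Jk+1$. By Lemma~\ref{lem:envelope}, the regret is at most $Rn^{\varepsilon+o(1)}$. Since $\varepsilon$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The notation here is independent of the preceding proofs. We may take $D=\lceil64\log_2n\rceil$. Fix an even integer $d$ with $1/2+7/d<\alpha$, so that $d>14$. Implied constants may depend on $m$ and $d$. Let $g$ be the largest integer with $4^{gd}\le n/(\log n)^2$, and put
\[
q=4^g,\qquad p=1/q,\qquad\epsilon=n^{(\alpha-1)/2}.
\]
Then $q^d\asymp n/(\log n)^2$ and $\epsilon\ge n^{-1/4}$.

\step{Step 1. Construction of the trees.}
A \emph{password bit} $b\in\{0,1\}$ is written as $011b$, and a \emph{payload bit} as $010b$. An \emph{attempt} is a sequence of password bits followed by $010000$. It is a \emph{success} if the bits spell $(01)^g$, and a \emph{failure} if they follow that pattern up to a first wrong bit, where they stop. These $2g+1$ words are the only attempts.

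A \emph{mark} of \emph{level} $i\ge0$ and \emph{colour} $c\ne0$ is an occurrence of $10^{i+4}c$. A \emph{round to level $j$} is a word $o\,0^jc$, where $o$ is an attempt and $c\ne0$. It ends with a mark of level $j$. A \emph{cycle} of height $i\in\{1,\ldots,d\}$ and colour $c$ consists of the following parts, with all marks of colour $c$:
\begin{itemize}
\item the header $010^5c$, which ends with a mark of level $1$;
\item $i-1$ failed rounds, to levels $2,\ldots,i$;
\item $i$ successful rounds, to levels $i-1,\ldots,0$;
\item $2g+2$ payload bits, spelling an integer in $[0,n_i)$ with its least significant bit first.
\end{itemize}
No cycle is a prefix of another. In a concatenation of cycles, $011$ occurs only just before a password bit, and four consecutive zeros occur only within the marks listed. A factor of such a concatenation is called \emph{legal}.

To choose the $n_i$, let $b_i=(m-1)(1-p)^{i-1}p^i$. Start with all $n_i=1$. Increase $n_1$, then $n_2$, and so on, each as far as the constraint $\sum_in_ib_i\le1+2\epsilon$ allows. After the $i$th stage the slack is less than $b_i$. Hence
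\begin{equation}
1\le n_i\le4q,\qquad n_1b_1\to1,\qquad1+\epsilon\le Z_*:=\sum_{i=1}^dn_ib_i\le1+2\epsilon .
\label{eq:tune}
\end{equation}
There are at most $qn^{o(1)}$ different cycles. A cycle with $t$ password bits has $2g\le t\le2\log_2n$, and its length is at most $9t$.

A \emph{key} consists of $d$ cycles of height one, followed by the beginning of one more, up to and including the $010$ that precedes its first payload bit. All keys have the same length $\ell_0\le D$, and their number is $K\asymp q^d$. The \emph{control words} are
\[
011,\qquad0^5c\,v,\qquad0^{j+6}c\,o\,0^j,\qquad10^{i+4}c\,o\,0^j ,
\]
where $c\ne0$, $v$ is a proper prefix of an attempt, $o$ is an attempt, $0\le j\le d$ and $1\le i\le j+1$.

Let $\xi$ be a concatenation of $N=\lfloor K/2\rfloor$ cycles. Its length is less than $n$. The internal nodes of the model $T_\xi$ are the words that have no control word as a suffix, and that are either legal and shorter than $\ell_0$, or factors of $\xi$ and shorter than $D$. This set is closed under suffixes. An occurrence of a key in $\xi$ is determined by its last mark, which has level zero. So at least $K/2$ keys do not occur in $\xi$. We call these keys \emph{absent}. They are not internal nodes.

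\step{Step 2. Every code has large regret on some $T_\xi$.}
For a cycle $\omega$ with $t$ password bits, let $w_*(\omega)=2^{-t}$. These weights sum to $Z_*$. Draw the cycles $\omega_1,\ldots,\omega_N$ of $\xi$ independently from $w_*/Z_*$, and pad $\xi$ with zeros to a string $x\in A^n$. Let $\BBP$ be the law of $x$.

Suppose that a word of length $D$ occurs twice in $\xi$. The later occurrence contains complete cycles of total length at least $D-36\log_2n$. Given the index of the first of them and the distance between the two occurrences, these cycles are determined by the preceding symbols. A cycle $\omega$ has probability at most $2^{-|\omega|/9}$, so this event has probability at most $n^2\cdot n^{-3}$. Consequently, for any code $Q$, there is a $\xi$ with no repeated factor of length $D$ and with $Q(x)\le2\BBP(x)$.

Consider the leaves of $T_\xi$ used in this $\xi$ after time $D$. Within a round, the leaf is a control word. It is $011$ at the password bits, and otherwise it determines the next symbol. In particular, $0^{j+6}c\,o\,0^j$ is always followed by $0$, since a round lowers the level by at most one. Within headers and payloads, the last mark has level zero and the past ends with no control word. The leaf then has length $D$ and is used only once. After the first $D$ symbols of the padding, a single all-zero leaf is used.

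Give the leaf $011$ mass $1/2$ on each of $0$ and $1$, and give the other leaves just described the appropriate point masses. Mix all parameters with the uniform law in proportion $1/n$, to cover the remaining $2D$ times. This shows that $\hat P_{T_\xi}(x)\ge e^{-O(D\log n)}\prod_iw_*(\omega_i)$. Therefore
\[
\rho_n(Q,T_\xi)\ge N\log Z_*-O(D\log n)\ge c_0\,n^{(1+\alpha)/2}/(\log n)^2 .
\]
It remains to prove that $R_n(T_\xi)\le n^\alpha$ for every $\xi$.

\step{Step 3. Parameters that favour cycles make them hard to start.}
Let $\theta$ be any parameter vector for $T_\xi$. No control word is internal. So the following hold after a mark of level $i\ge1$ and colour $c$, whatever came earlier:
\begin{itemize}
\item[(a)] The probability of each attempt depends only on $c$. A success has probability $p_c\le p$, since it requires $g$ zeros and $g$ ones from the same leaf.
\item[(b)] The probability of a given round to level $j\le d$ depends only on $i$ and $c$, and it is the same for all $i\ge j+2$.
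\end{itemize}
A round is \emph{regular} if it keeps the colour and is either a failure to level $i+1$ or a success to level $i-1$. Let $f_c(i)\le1-p_c$ and $s_c(i)\le p_c$ be the probabilities of these two events, for $i<d$ and $i\le d$ respectively.

Let $w(\omega)$ be the product of the probabilities of the rounds in a cycle $\omega$. For a given height $i$, colour $c$ and payload, these weights sum to
\begin{equation}
\prod_{l=1}^{i-1}f_c(l)\prod_{l=1}^is_c(l)\le(1-p_c)^{i-1}p_c^i\le(1-p)^{i-1}p^i .
\label{eq:max}
\end{equation}
Hence $\sum_\omega w(\omega)=Z_*-\delta$ for some $\delta=\delta(\theta)\ge0$. Since every $n_i\ge1$, the two ends of~\eqref{eq:max} differ by at most $\delta$. Taking $i=l+1$ shows that $f_c(l)\ge(1-2\delta q^{l+1})(1-p_c)$ and $s_c(l)\ge(1-2\delta q^{l+1})p_c$. So
\begin{equation}
1-f_c(l)-s_c(l)\le2\delta q^{l+1},\qquad1\le l\le d-1 .
\label{eq:irregular}
\end{equation}

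Give a mark of level $i$ the value $V=(2p)^i$. Let $V'$ be the value of the next mark, or zero if there is none. For $i\ge1$, we bound the conditional mean of $V'$ in four parts.
\begin{itemize}
\item Regular rounds contribute at most $p(2p)^{i-1}+(2p)^{i+1}\le\frac34V$.
\item By (a), and by~\eqref{eq:irregular} with $l=1$, the probability that no attempt follows is at most $2\delta q^2$.
\item Rounds to levels $j\ge d-2$ contribute at most $(2p)^{d-2}=O(\epsilon q^2)$.
\item Irregular rounds to a level $j\le d-3$ have probability at most $2\delta q^{j+3}$. This follows from~\eqref{eq:irregular} with $l=i$ if $i\le j+1$, and from (b) and~\eqref{eq:irregular} with $l=j+2$ otherwise. Together they contribute $O(\delta q^3)$.
\end{itemize}
Thus $\BBE V'\le\frac34V+\Delta$ for $i\ge1$, where $\Delta=O(q^3(\delta+\epsilon))$. For $i=0$ we have $V'\le V$. Summing these inequalities shows that, after any past, the expected number of marks of level one among the next $t$ marks is at most $2q(1+t\Delta)$.

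By~\eqref{eq:max}, a mark of level one is followed by the rounds of a cycle with probability at most $2p$. Let $\tau$ be the time needed, after any past, to produce $d/2$ consecutive cycles. It follows that $\tau\le t$ with probability at most $\lambda(1+t\Delta)$, where $\lambda=2q(2p)^{d/2}$. Integrating against $ue^{-ut}\,dt$ gives
\begin{equation}
\BBE e^{-u\tau}\le\lambda(1+\Delta/u),\qquad u>0 .
\label{eq:wait}
\end{equation}

\step{Step 4. Decomposing the sum~\eqref{eq:shtarkov}.}
Split each $y\in A^n$ into alternating \emph{waits} and \emph{excursions}, starting with a wait and stopping at time $n$. A wait ends as soon as its own symbols end with $d/2$ consecutive cycles. An excursion consists of as many complete cycles as possible, followed by a \emph{stub}, which is the shortest continuation that is not a prefix of a cycle. There are at most $qn^{o(1)}$ stubs, including those cut short at time $n$.

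Few leaves can be used during waits. The parent of such a leaf is legal. Write it as $v'v$, where $v$ is the part inside the current wait. Then $v$ is a factor of a concatenation of $d/2+1$ cycles, which leaves at most $q^{d/2+1}n^{o(1)}$ possibilities. In the first wait, $v'$ is a suffix of the initial context. In a later wait, $v'$ cannot contain the mark of level zero of the last complete cycle before the stub, because in a legal word that mark and its payload cannot be followed by a stub. So $v'$ is a suffix of the word formed by this mark, a payload and a stub. This leaves at most $q^2n^{o(1)}$ possibilities.

Let $\clK$ consist of all these leaves, together with the leaves that are suffixes of control words. Then $|\clK|\le q^{d/2+3}n^{o(1)}$. As $y$ varies, the maximum likelihood parameters on $\clK$ take at most $(n+1)^{m|\clK|}$ values, since they are functions of the counts.

Divide the complete cycles of each excursion into consecutive groups of $d+1$, ignoring any remainder. For each absent key, collect the payload bits that immediately follow it in the groups that begin with it. A single leaf predicts all of these bits. Let $\Phi$ be the product, over absent keys, of the maximised i.i.d.\ likelihoods of the collected bits. Bounding all other factors of the likelihood by one, we obtain
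\begin{equation}
e^{R_n(T_\xi)}\le(n+1)^{m|\clK|}\,\max_\theta\sum_{y\in A^n}P^{\rm wait}_\theta(y)\;\Phi\prod_\omega w(\omega).
\label{eq:split}
\end{equation}
Here $P_\theta^{\rm wait}(y)$ is the product of the probabilities of the symbols in the waits, and $\omega$ runs over the complete cycles in the excursions.

\step{Step 5. Summing over excursions.}
Fix $\theta$. The factor $\Phi\prod w(\omega)$ depends only on the list of excursions. We claim that its sum over all lists of $k$ excursions is at most
\begin{equation}
e^{O(\epsilon^2K)}\,\Gamma^k,\qquad\text{where }\Gamma=\frac{q^2}{\delta+\epsilon}.
\label{eq:inside}
\end{equation}
If $\delta\ge4\epsilon$, then $\sum_\omega w(\omega)\le1-\delta/2$. The claim then follows from $\Phi\le1$, a geometric series and the number of stubs.

Suppose that $\delta<4\epsilon$, and draw cycles independently with probabilities proportional to $w$. Since $n_1(p-s_c(1))\le\delta$, each cycle of height one has weight at least $p/2$, by~\eqref{eq:tune}. So a group begins with any given key and following bit with probability at least $c_1/K$. Here $c_1,c_2,c_3$ denote positive constants.

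Let $\phi(M)$ be the mean of $\Phi$ for $M$ independent groups. Maximised likelihoods are submultiplicative and at most one. So $\phi$ is nonincreasing, and $\phi(M+M')\le\phi(M)\phi(M')$. For $M\le K$, take a Poisson number of groups with mean $M/2$. This number is at most $M$ with probability at least $1/2$. Independently for each absent key, both bits are then seen with probability at least $c_2(M/K)^2$, and in that case its factor in $\Phi$ is at most $1/4$. Hence
\[
\phi(M)\le2\exp(-c_3M^2/K),\qquad M\le K .
\]
Since $\epsilon^2K\to\infty$, there is $M_0=O(\epsilon K)$ with $\phi(M_0)\le e^{-3(d+1)\epsilon M_0}$. By submultiplicativity,
\[
\phi(M)\le e^{O(\epsilon^2K)}e^{-3(d+1)\epsilon M}\qquad\text{for all }M .
\]
Apart from the common factor $e^{O(\epsilon^2K)}$, each excursion therefore contributes at most
\[
qn^{o(1)}\sum_{L\ge0}(1+2\epsilon)^Le^{-3(d+1)\epsilon\lfloor L/(d+1)\rfloor}\le\frac{qn^{o(1)}}\epsilon\le\Gamma ,
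\]
where $L$ is its number of complete cycles. This proves~\eqref{eq:inside}.

Finally, fix a list of $k$ excursions. Consider the process that follows $\theta$ and inserts the listed excursions at the ends of its first $k$ waits. The sum of $P_\theta^{\rm wait}(y)$ over strings with this list is at most the probability that these waits have total length at most $n$. By~\eqref{eq:wait}, that probability is at most $e^{un}[\lambda(1+\Delta/u)]^k$. Take $u=q^{7-d/2}$. Uniformly in $\theta$,
\[
\lambda\Gamma=O(q^{3-d/2}n^{1/4})\to0,\qquad\lambda\Gamma\Delta/u=O(1/q)\to0 .
\]
After summing over $k$, the sum over $y$ in~\eqref{eq:split} is thus at most $2e^{un+O(\epsilon^2K)}$. Therefore
\[
R_n(T_\xi)\le m|\clK|\log(n+1)+un+O(\epsilon^2K)
\le n^{1/2+7/d+o(1)}+O\Big(\frac{n^\alpha}{(\log n)^2}\Big)\le n^\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
The upper bounds in~$(i)$, for $Q=P_D^*$, are Theorems~\ref{thm:below} and~\ref{thm:sqrt}. The lower bound for $\alpha>1/2$ is Theorem~\ref{thm:converse}. For $\alpha<1/2$, let $T$ be the largest complete tree with $C|T|\log n\le n^\alpha$. By~\eqref{eq:ctw}, $T\in\clT_\alpha$. Every internal node of a complete tree has $w(v)=1$ in the sense of Lemma~\ref{lem:few}. That lemma gives $R_n(T)\ge n^{\alpha-o(1)}$, and no code has smaller regret than $R_n(T)$.

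For~$(ii)$, fix $\kappa\in(0,1/2)$. If $R_n(T)\le n^{1/2-\kappa}$, the ratio for $P_D^*$ is at most $n^{o(1)}$ by Theorem~\ref{thm:below}. Otherwise it is at most $n^{1/4+\kappa/2+o(1)}$ by Theorem~\ref{thm:sqrt}. Conversely, Theorem~\ref{thm:converse} with $\alpha=1/2+\kappa$ gives, for every $Q$, a model whose ratio is at least $n^{1/4-\kappa/2-o(1)}$. Letting $\kappa\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{rmax}
R.I. Brafman and M. Tennenholtz.
R-max -- A general polynomial time algorithm for near-optimal reinforcement learning.
{\em J. Mach. Learn. Res.}, 3:213--231, 2002.

\bibitem{cs}
I. Csisz\'ar and P.C. Shields.
Redundancy rates for renewal and other processes.
{\em IEEE Trans. Inform. Theory}, 42(6):2065--2072, 1996.

\bibitem{fm}
M. Feder and N. Merhav.
Hierarchical universal coding.
{\em IEEE Trans. Inform. Theory}, 42(5):1354--1364, 1996.

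\bibitem{fssw}
Y. Freund, R.E. Schapire, Y. Singer, and M.K. Warmuth.
Using and combining predictors that specialize.
In {\em Proc. 29th ACM Symposium on Theory of Computing}, 1997.

\bibitem{garivier}
A. Garivier.
Redundancy of the context-tree weighting method on renewal and Markov renewal processes.
{\em IEEE Trans. Inform. Theory}, 52(12):5579--5586, 2006.

\bibitem{hj}
R.A. Horn and C.R. Johnson.
{\em Matrix Analysis}. Cambridge University Press, second edition, 2013.

\bibitem{js}
P. Jacquet and W. Szpankowski.
Markov types and minimax redundancy for Markov sources.
{\em IEEE Trans. Inform. Theory}, 50(7):1393--1402, 2004.

\bibitem{kontoyiannis}
I. Kontoyiannis.
Context-tree weighting and Bayesian Context Trees: Asymptotic and non-asymptotic justifications.
arXiv:2211.02676, 2022.

\bibitem{bct}
I. Kontoyiannis, L. Mertzanis, A. Panotopoulou, I. Papageorgiou, and M. Skoularidou.
Bayesian Context Trees: Modelling and exact inference for discrete time series.
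{\em J. R. Stat. Soc. Ser. B}, 84(4):1287--1323, 2022.

\bibitem{ll}
G.F. Lawler and V. Limic.
{\em Random Walk: A Modern Introduction}. Cambridge University Press, 2010.

\bibitem{msw}
\'A. Mart\'in, G. Seroussi, and M.J. Weinberger.
Linear time universal coding and time reversal of tree sources via FSM closure.
{\em IEEE Trans. Inform. Theory}, 50(7):1442--1468, 2004.

\bibitem{parry}
W. Parry.
Intrinsic Markov chains.
{\em Trans. Amer. Math. Soc.}, 112:55--66, 1964.

\bibitem{rissanen83}
J. Rissanen.
A universal data compression system.
{\em IEEE Trans. Inform. Theory}, 29(5):656--664, 1983.

\bibitem{rissanen96}
J. Rissanen.
Fisher information and stochastic complexity.
{\em IEEE Trans. Inform. Theory}, 42(1):40--47, 1996.

\bibitem{ryabko}
B.Ya. Ryabko.
Twice-universal coding.
{\em Probl. Inf. Transm.}, 20(3), 1984.

\bibitem{shtarkov}
Yu.M. Shtarkov.
Universal sequential coding of single messages.
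{\em Probl. Inf. Transm.}, 23(3), 1987.

\bibitem{tb}
J. Takeuchi and A.R. Barron.
Stochastic complexity for tree models.
In {\em Proc. IEEE Information Theory Workshop}, 2014.

\bibitem{tjw}
K.S. Tatwawadi, J. Jiao, and T. Weissman.
Minimax redundancy for Markov chains with large state space.
arXiv:1805.01355, 2018.

\bibitem{wmf}
M.J. Weinberger, N. Merhav, and M. Feder.
Optimal sequential probability assignment for individual sequences.
{\em IEEE Trans. Inform. Theory}, 40(2):384--396, 1994.

\bibitem{wst}
F.M.J. Willems, Yu.M. Shtarkov, and T.J. Tjalkens.
The context-tree weighting method: Basic properties.
{\em IEEE Trans. Inform. Theory}, 41(3):653--664, 1995.

\end{thebibliography}

\end{document}
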